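# Slowly Growing Arity Can Make k-Valued Non-Associative Lambek Grammars Unlearnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much arity a class of categorial grammars can afford while remaining learnable in Gold's model. Béchet and Foret proved that the $k$-valued non-associative Lambek grammars (NL without product) whose functor-argument (FA) structures have bounded arity generate finitely many languages, and hence are learnable from strings. We let the bound be a nondecreasing function $g$ of the sentence length $\ell$. Put $m=k|\Sigma|$. Assume that the size of the alphabet $\Sigma$ exceeds an absolute constant and that $g(1)\ge\lceil\log|\Sigma|\rceil+12$. The following results hold for every $k\ge1$, and so for rigid grammars.

(i) If all FA structures must obey the bound, the threshold for learning from strings or from bracketed strings has order $(\log\ell)/m$. (ii) If each bracketed string needs only one structure that obeys it, the threshold for learning from bracketed strings has order $(\log\log\ell)/m$. In both cases the class has finitely many languages below the threshold and a limit point above it. The two sides differ by an absolute factor and an additive term independent of $\ell$. (iii) If each string needs only one such structure and $g$ is computable, the class is learnable from strings exactly when $g$ is bounded. Computability cannot be dropped.

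The argument for (i) also shows that (iv) without any bound on arity, $k$-valued NL grammars are learnable from strings when each FA structure of a sentence contributes one explicit bit of annotation.

*Key words:* grammatical inference, categorial grammars, non-associative Lambek calculus, arity, limit points, lower bounds

## 1 Introduction

In Gold's model [1], a learner reads an enumeration of a language and must eventually settle on a grammar for it. For categorial grammars the usual restriction is to allow at most $k$ types per word. Building on [2], Kanazawa showed that this makes classical categorial grammars learnable from strings [3].

For the non-associative Lambek calculus NL [4], this restriction is not enough. Béchet and Foret constructed limit points showing that $k$-valued NL grammars are unlearnable from strings [5] and from bracketed strings [6]. In [7] they introduced generalized functor-argument structures and proved that, without product, the grammars are learnable from these. Their proof rests on a finiteness theorem: for fixed $k$, $\Sigma$ and $n$, the grammars whose structures have FA-arity at most $n$ generate finitely many languages. Each of these subclasses is therefore learnable even from strings.

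Thus a constant bound on arity gives learnability, and the absence of a bound gives unlearnability. We know of no result between the two. Since FA-arity is measured on the analysis of a sentence, it can be compared with the length of that sentence. We ask how fast it may grow with the length before the finiteness theorem and its corollary fail. Over large enough alphabets, finiteness and learnability turn out to fail at the same order of growth. For strings, when one analysis of low arity per sentence is required, arbitrarily slow computable growth is already too fast.

The lower bounds must use a fixed number of lexical entries, so all the memory of a grammar has to lie in the successive argument positions of a few types. We first show that these positions can be programmed freely, subject to a sorting discipline. We then program three limit points.

Several ingredients have precedents. Iterated type raising is the device behind the infinite elasticity example of [7]. Common upper bounds of types were studied in [8,9], and for NL in [10]. Safiullin [11] packed alternatives into a single type in the associative calculus. Automata that reject only long counters are classical [12], as are grammars for invalid computations and the non-recursive bounds that they yield [13,14]. Our finiteness proofs follow the shortest-input argument for the $\log\log$ gap in space complexity [15].

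Charikar, Kleinberg and Pabbaraju [16] recently showed that one bit per string suffices to identify any countable collection of infinite languages. Their colourings are attached to languages, and those that do not depend on the collection are non-constructive. Our result (iv) is specific to these grammars. Its bit is an explicit function of a derivation, and its learner is computable.

Section 2 recalls the definitions. Section 3 introduces growing bounds and schemes, and realizes schemes by NL types. Section 4 constructs the limit points. Section 5 proves the matching positive results, and Section 6 summarizes them.

## 2 Background

### 2.1 Categorial grammars and NL

**Definition 1 (Types and grammars)** *Types are built from a countably infinite set of primitive types with $/$ and $\backslash$. A grammar over a finite alphabet $\Sigma$ assigns a finite set of types to each word and has a primitive main type $S$. It is $k$-valued if each of these sets has at most $k$ elements, and rigid if $k=1$.*

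We write $\vdash$ for derivability in NL without product and without empty antecedents. Antecedents are binary trees of types. Derivability is decidable and closed under cut. We use the following standard laws and their mirror images.

- *Residuation:* $\Gamma\vdash A/B$ iff $(\Gamma,B)\vdash A$.
- *Monotonicity:* if $A\vdash A'$ and $B'\vdash B$, then $A/B\vdash A'/B'$.
- *Raising:* $B\vdash V/(B\backslash V)$.

Throughout, $m=k|\Sigma|$ and $d=\lceil\log|\Sigma|\rceil$. Logarithms have base 2, and $\log\log1$ is read as $0$.

### 2.2 Generalized FA structures

An *FA structure* is a binary tree with words at its leaves and a label *FApp* or *BApp* at each internal node. Erasing the labels gives a *bracketed string*, and erasing the brackets gives a string. The *length* of any of these is its number of words.

**Definition 2 (GAB deductions [7])** *A GAB deduction is a tree of types built with the rules*

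$$\frac{A/B\qquad C}{A}\ \mathit{FApp}\qquad\qquad\frac{C\qquad B\backslash A}{A}\ \mathit{BApp}\qquad\qquad\text{where }C\vdash B .$$

*The language $\mathcal{FL}(G)$ consists of the FA structures of the deductions of $S$ from types that $G$ assigns to the words at the leaves. The corresponding sets of bracketed strings and of strings are $\mathcal{BL}(G)$ and $\mathcal L(G)$.*

The last two are the usual NL languages, by the following result.

**Theorem 3 ([7, Theorem 16])** *For primitive $p$, we have $\Gamma\vdash p$ iff some GAB deduction with tree of leaves $\Gamma$ has conclusion $p$.*

**Definition 4 (FA-arity [7])** *Give each leaf of an FA structure the index $0$. Give each internal node the index of its functor child plus one. The functor child is the left one for FApp and the right one for BApp. The FA-arity of the structure is its largest index. The FA-arity of $G$ is the maximum over $\mathcal{FL}(G)$.*

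This maximum exists, because an index cannot exceed the number of arguments of a lexical type. We take it to be $0$ for the empty language.

### 2.3 Learning and limit points

**Definition 5 (Learnability)** *Let $\mathbb L$ map grammars to languages of examples. A class $\mathcal G$ is learnable from these examples if some algorithm, on every enumeration of every nonempty $\mathbb L(G)$ with $G\in\mathcal G$, converges to a grammar $G'\in\mathcal G$ with $\mathbb L(G')=\mathbb L(G)$.*

**Property 6 (Limit points; see [1,3])** *Suppose that the languages of a class include $L_1\subseteq L_2\subseteq\cdots$ and their union, and that no $L_n$ equals the union. Then the class is not learnable, even by a non-computable learner.*

For every kind of example used below, the finite set of examples of a given length in $\mathbb L(G)$ is computable from $G$.

**Property 7 (Finite classes)** *A class with finitely many languages is learnable. A learner can be obtained uniformly from a computable enumeration $G_0,G_1,\dots$ of grammars of the class that covers all its languages.*

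**Proof:** After $t$ examples, consider those of $G_0,\dots,G_t$ that generate all of them. Output the first one that has the fewest examples of length at most $t$, or $G_0$ if there is none. For large $t$, every language has appeared in the list, the consistent languages are those containing the target, and the target has strictly fewer short examples than the others. Such an enumeration always exists, since a finite list of representatives will do. ■

## 3 Growing bounds and schemes

### 3.1 Grammars bounded by a function

Let $\mathbb L$ be one of $\mathcal{FL},\mathcal{BL},\mathcal L$. We write $\mathbb L^{\le r}(G)$ for the set of examples that come from structures in $\mathcal{FL}(G)$ of FA-arity at most $r$. A *bound* is a nondecreasing function from the positive integers to $\mathbb N$.

**Definition 8 (Bounded classes)** *For a bound $g$, the class $\mathcal G_k(\mathbb L,g)$ consists of the $k$-valued grammars $G$ over $\Sigma$ such that, for all $\ell$, every element of $\mathbb L(G)$ of length $\ell$ lies in $\mathbb L^{\le g(\ell)}(G)$.*

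Thus $\mathcal G_k(\mathcal{FL},g)$ constrains all structures. For constant $g$ it is the FA-arity bounded class of [7]. The classes $\mathcal G_k(\mathcal{BL},g)$ and $\mathcal G_k(\mathcal L,g)$ ask for one structure of low arity per bracketed string and per string respectively.

### 3.2 Schemes

A scheme prescribes, like the deduction tables of [7], which phrases may fill each argument position. Fix a primitive type $x\ne S$. A *sort* is a type built from $x$ alone.

**Definition 9 (Scheme)** *Let $\Delta$ be an alphabet in which each letter has a sort. A scheme over $\Delta$ has finitely many chains. A chain is a finite or infinite sequence of states, with indices $0,1,2,\dots$, attached to a letter. Different chains have disjoint states. Each state $q$ has a sort $\sigma(q)$, and the first state of a chain has the sort of its letter.*

*The step from $q$ to its successor $q^+$ has the form $/X$ or $\backslash X$. The slot $X$ is a set of states of the scheme, all of one sort $\tau$. We require*

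$$\begin{array}{lll}\text{for }/X:&\sigma(q)=\sigma(q^+)/\tau&\text{or}\quad\tau=\sigma(q)\backslash\sigma(q^+),\\ \text{for }\backslash X:&\sigma(q)=\tau\backslash\sigma(q^+)&\text{or}\quad\tau=\sigma(q^+)/\sigma(q).\end{array}$$

*The step is direct in the first case and raised in the second. Some states of sort $x$ are declared accepting.*

A *run* labels a binary tree over $\Delta$ with states. A leaf receives the first state of a chain on its letter. A node may receive $q^+$ through a step $/X$ if its left child has $q$ and its right child has a state in $X$. For a step $\backslash X$ the two children are exchanged.

A tree *carries* $q$ if some run puts $q$ at its root, and it carries a set of states if it carries one of them. It is *accepted* if it carries an accepting state. Reading $/$ as FApp and $\backslash$ as BApp turns a run into an FA structure. The FA-arity of this structure is the largest index used, which we call the *index of the run*.

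By the sort conditions, a tree carrying $q$ reduces to $\sigma(q)$ under the classical application rules. The *truncation* $\mathcal S_n$ of a scheme $\mathcal S$ deletes all states of index greater than $n$, from the chains, the slots and the accepting set.

### 3.3 Two lemmas on types

The first lemma will exclude unwanted derivations. Take two new symbols $\mathsf f,\mathsf b$. The *spine* of a type is the word defined by

$$sp(p)=p,\qquad sp(A/E)=sp(A)\,\mathsf f,\qquad sp(E\backslash A)=sp(A)\,\mathsf b .$$

We also define a set of words by $Sp(p)=\{p\}$ and

$$Sp(A/E)=\begin{cases}Sp(A)\,\mathsf f\cup Sp(B)&\text{if }E=B\backslash C,\\ Sp(A)\,\mathsf f&\text{otherwise,}\end{cases}$$

$$Sp(E\backslash A)=\begin{cases}Sp(A)\,\mathsf b\cup Sp(B)&\text{if }E=C/B,\\ Sp(A)\,\mathsf b&\text{otherwise.}\end{cases}$$

**Lemma 10** *For types $Z$ and $W$, if $Z\vdash W$ then $sp(Z)\in Sp(W)$.*

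**Proof:** We use induction on $W$. If $W$ is primitive, Theorem 3 gives $Z=W$.

Let $W=A/E$, so that $(Z,E)\vdash A$. By residuation there are a context $\Theta[\cdot]$ and a primitive $p$ such that, for all $\Gamma$, $\Gamma\vdash A$ iff $\Theta[\Gamma]\vdash p$. Take a GAB deduction of $p$ from $\Theta[(Z,E)]$, and let $V$ be its type at the node $(Z,E)$. The rest of the deduction gives $\Theta[V]\vdash p$, so $V\vdash A$.

If the rule at that node is FApp, then $Z=V/E'$ for some $E'$, and $sp(Z)\in Sp(A)\,\mathsf f$ by induction. If it is BApp, then $E=B\backslash V$ with $Z\vdash B$, and $sp(Z)\in Sp(B)$ by induction. The case $W=E\backslash A$ is symmetric. ■

The second lemma supplies common upper bounds. Define sets of types $\mathcal U_\sigma$, one for each sort, by three rules.

1. $\sigma\in\mathcal U_\sigma$.
2. If $B\in\mathcal U_\sigma$ and $V$ is any type, then $V/(B\backslash V)$ and $(V/B)\backslash V$ are in $\mathcal U_\sigma$.
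3. If $B\in\mathcal U_\sigma$ and $\tau$ is a sort, then $B/\tau\in\mathcal U_{\sigma/\tau}$ and $\tau\backslash B\in\mathcal U_{\tau\backslash\sigma}$.

By induction, $\sigma\vdash B$ for all $B\in\mathcal U_\sigma$. Let $Sp^*(W)$ be the set of words in $Sp(W)$ that do not begin with $x$. It is empty when $W$ is a sort. Moreover

$$Sp^*(V/(B\backslash V))=Sp^*(V)\,\mathsf f\cup Sp^*(B),\qquad Sp^*(B/\tau)=Sp^*(B)\,\mathsf f,\tag{1}$$

and the mirror equations hold with $\mathsf b$.

**Lemma 11** *For $B_1,\dots,B_n\in\mathcal U_\sigma$ there is $J\in\mathcal U_\sigma$ such that $B_i\vdash J$ for all $i$ and $Sp^*(J)=\bigcup_iSp^*(B_i)$.*

We call such a $J$ a *join* of the $B_i$.

**Proof:** For $n=0$ take $J=\sigma$. It then suffices to treat $n=2$, by induction on the total number of rules used to build $B_1$ and $B_2$.

- If one of them comes from rule 1, take the other.
- Suppose that one comes from rule 2, say $B_1=V/(B\backslash V)$. Let $J'$ be a join of $B$ and $B_2$, and put $J=V/(J'\backslash V)$. Monotonicity gives $B_1\vdash J$, and raising gives $B_2\vdash J'\vdash J$.
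- Otherwise both come from rule 3, on the side determined by $\sigma$. Say $\sigma=\sigma'/\tau$ and $B_i=B_i'/\tau$. Put $J=J'/\tau$, where $J'$ is a join of $B'_1$ and $B'_2$.

The mirror cases are alike. In each case (1) gives the value of $Sp^*(J)$. ■

### 3.4 Schemes and NL grammars

**Theorem 12 (Realization)** *Let a scheme over $\Delta$ have finitely many states, and let $z\notin\Delta$. There is a grammar, with one type for $z$ and one lexical entry for each chain, whose FA structures are exactly the $\mathit{FApp}(z,F)$ with $F$ the structure of an accepting run.*

**Proof:** Slots may refer to one another cyclically. We therefore begin with upper approximations $U(q)$ that do not depend on the contents of the slots.

*Approximations.* Give each chain $h$ a new primitive type $p_h$. For its last state $q$, put $U(q)=p_h/(\sigma(q)\backslash p_h)$. Now go backwards along the chain. If the step from $q$ is $/X$, with $X$ of sort $\tau$, put

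$$U(q)=U(q^+)/K(q),\qquad K(q)=\begin{cases}\tau&\text{if the step is direct,}\\ \sigma(q)\backslash U(q^+)&\text{if it is raised.}\end{cases}$$

For a step $\backslash X$ use the mirror definition. Rules 1–3 give $U(q)\in\mathcal U_{\sigma(q)}$ and $K(q)\in\mathcal U_\tau$.

Let $w(q)=sp(U(q))$. By (1), $Sp^*(U(q))=\{w(q)\}$. The first symbol and the length of $w(q)$ determine $q$. The set $Sp^*(K(q))$ is empty for a direct step. For a raised step its only element is $w(q)$ with the last symbol switched. In neither case does it contain a word $w(r)$.

*Types.* For each step from $q$ with slot $X$, let $E(q)$ be a join of $K(q)$ and the $U(r)$ with $r\in X$. For a last state put $T(q)=U(q)$. Otherwise put $T(q)=T(q^+)/E(q)$ or $T(q)=E(q)\backslash T(q^+)$, following the direction of the step.

Then $sp(T(q))=w(q)$. Since $K(q)\vdash E(q)$, backward induction and monotonicity give $T(q)\vdash U(q)$. We obtain

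$$T(r)\vdash E(q)\iff r\in X.\tag{2}$$

Indeed, if $r\in X$ then $T(r)\vdash U(r)\vdash E(q)$. Conversely, if $T(r)\vdash E(q)$ then $w(r)\in Sp^*(E(q))$ by Lemma 10, and so $r\in X$ by Lemma 11.

*The grammar.* Let $E_0$ be a join of the $U(r)$ with $r$ accepting. As in (2), $T(r)\vdash E_0$ iff $r$ is accepting. Assign $S/E_0$ to $z$. For each chain with first state $q$, assign $T(q)$ to its letter.

The type of a last state accepts no $T(r)$ as an argument. This is because $Sp^*(\sigma(q)\backslash p_h)=\{p_h\mathsf b\}$, while the second symbol of every $w(r)$ is $\mathsf f$. Also, $S$ occurs in none of the types $E(q)$, $E_0$ and $\sigma(q)\backslash p_h$. By Lemma 10, neither $S$ nor $S/E_0$ can serve as an argument.

By (2) and induction on trees, the GAB deductions without $z$ are exactly the runs, with $T(q)$ in place of $q$. The deductions of $S$ are exactly the applications of $z$ to accepting runs. ■

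A letter may have many more than $k$ chains. We spread them over the words of a fixed phrase.

**Corollary 13 (Packing)** *Let a scheme with finitely many states have $H$ chains, where $H/k+|\Delta|+1\le|\Sigma|$. There are a $k$-valued grammar over $\Sigma$ and an encoding $t\mapsto t^*$ of trees with the following properties.*

- *The FA structures of the grammar correspond to the accepting runs. A run of index $i$ on $t$ gives a structure on $t^*$ of FA-arity at most $i+d$.*
- *The encoding is injective, does not decrease length, and induces an injective encoding of strings.*
- *The encoding depends only on $k$ and on the number of chains on each letter.*

**Proof:** Suppose that a letter $b$ has $H_b\ge1$ chains. Replace $b$ by a binary tree of depth at most $d$ whose leaves are $\lceil H_b/k\rceil$ distinct new letters. Its root has the sort of $b$, and the children of a node of sort $\sigma$ have sorts $\sigma$ and $\sigma\backslash\sigma$. Distribute the chains of $b$ over the leaves, giving each leaf between $1$ and $k$ of them.

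Prefix each chain with new states that climb from its leaf to the root of this phrase, where it reaches its old first state. Each new step takes the sibling subtree as its argument. Its slot is a singleton: the state, at the root of that sibling, of one chosen chain that starts inside it. The sort conditions hold by the choice of sorts.

By induction, each new state is carried only by its own subtree of the phrase, and each old first state only by the whole phrase. No new state is accepting or lies in an old slot. Hence the accepting runs correspond to the old ones, and indices grow by at most $d$.

At most $H/k+|\Delta|$ letters are used. Apply Theorem 12, and give no type to unused words. The tree $t^*$ consists of $z$ followed by $t$ with its letters replaced by their phrases. ■

In particular, truncating a scheme or changing its accepting set does not change the encoding.

## 4 Limit Point Theorems

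In this section $k\ge1$ is arbitrary, and $s_0$ is an absolute constant large enough for the three chain counts below.

A letter written inside a slot stands for the state of a one-state chain on that letter. In the first two constructions, the trees of sort $x$ are the *terms* over a fixed signature whose operators are letters.

We shall use the fact that a regular set of terms is recognized by finitely many chains. Take a bottom-up automaton for it. For each transition, make a chain on the operator letter with one step per operand. The slot for an operand in automaton state $p$ consists of the last states of the chains whose transitions lead to $p$. Our operators have at most three operands, so these chains have indices at most 3. In particular we obtain a set $\mathit{All}$ of states that is carried by exactly the terms.

### 4.1 A logarithmic bound on all structures

**Theorem 14** *Let $|\Sigma|\ge s_0$, and let $g$ be a bound with $g(\ell)\ge\frac7m\log\ell+d+12$ for all $\ell$. Then $\mathcal G_k(\mathcal{FL},g)$ has a limit point both for bracketed strings and for strings, and is learnable from neither.*

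**Construction.** Take letters $c,u,a$ of sorts $x$, $x\backslash x$ and $x\backslash(x\backslash x)$. The terms are $c$, $(t\,u)$ and $t\circ t'=(t\,(t'\,a))$. The string of a term is its postfix notation, so it determines the term.

Put $M=\lceil6m/7\rceil$. A *rank* is a pair $v=(s,i)$ with $0\le s<M$ and $i\ge0$. We write $v'=(s,i+1)$. For $i\in\{2j,2j+1\}$ define

$$\rho(s,i)=\begin{cases}(s-1,\,2j+2)&\text{if }s>0,\\ (M-1,\,2j)&\text{if }s=0.\end{cases}$$

For each $s$ we make one infinite chain on $u$. Its first step leads to a state $P_{(s,0)}$. This step is $\backslash\{P_{(s-1,0)}\}$ if $s>0$, and $\backslash\{c,P_{(M-1,0)}\}$ if $s=0$. For $v=(s,0),(s,1),\dots$ the chain continues with

$$P_v\xrightarrow{\ /\{a\}\ }Q_v\xrightarrow{\ \backslash(\{c\}\cup\{R_w\,:\,\rho(w)\ne v\})\ }R_v\xrightarrow{\ /\{Q_{\rho(v)}\}\ }P_{v'} .$$

The states $P_v,R_v$ have sort $x$, and $Q_v$ has sort $x\backslash x$. The index of $P_{(s,i)}$ is $3i+1$.

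Let $\mathit{Err}$ consist of all the $R_v$ and two more states $e_1,e_2$. These end two chains on $a$, whose steps are $\backslash\mathit{All},\backslash\{e_2\}$ for $e_1$ and $\backslash\mathit{Err},\backslash\mathit{All}$ for $e_2$. Thus $t\circ t'$ carries $e_1$ iff $t$ carries $e_2$, and it carries $e_2$ iff $t'$ carries $\mathit{Err}$.

A term is *proper* if it is $c$ followed by $n\ge1$ applications of $u$, or if it is $\langle t_1,t_2\rangle=(c\circ t_1)\circ t_2$ with $t_1,t_2$ proper. This is a regular set that does not depend on $M$. We add chains for a set $\mathit{Imp}$ of states carried by exactly the improper terms.

The accepting states of the resulting scheme $\mathcal S$ are the $P_v$ and the members of $\mathit{Err}$ and $\mathit{Imp}$. There are at most $6m/7+h$ chains, with $h$ absolute. So Corollary 13 applies to the truncations once $|\Sigma|\ge7(h+4)$.

**Proof that the truncations converge without reaching their limit:** Call $c$ followed by $n\ge1$ applications of $u$ *perfect* of rank $((n-1)\bmod M,\,0)$. Call $\langle t_1,t_2\rangle$ perfect of rank $v'$ if $t_1,t_2$ are perfect of ranks $v,\rho(v)$. A term has at most one rank. Every rank $(s,i)$ has a perfect term, by lexicographic induction on $(\lceil i/2\rceil,s,i)$.

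The tree $(t\,a)$ carries $Q_v$ iff $t$ carries $P_v$. Likewise $c\circ t$ carries $R_v$ iff $t$ carries $P_v$. It follows by induction that a proper term carries $P_v$ iff it is perfect of rank $v$.

Next, a proper term $\langle t_1,t_2\rangle$ carries $R_v$ iff $t_2$ has rank $v$ and $t_1$ has a rank $w$ with $\rho(w)\ne v$. It carries $e_1$ iff $t_1$ carries $\mathit{Err}$, and $e_2$ iff $t_2$ does. Terms of the form $(t\,u)$ do not carry $\mathit{Err}$. By induction, a proper term carries $\mathit{Err}$ iff it is not perfect.

Hence $\mathcal S$ accepts every term. But the only accepting state carried by a perfect term of rank $(s,i)$ is $P_{(s,i)}$. So $\mathcal S_n$ rejects this term when $3i+1>n$.

**Proof of the arity bound:** Let $\mu(v)$ be the least length of any tree, proper or not, that carries $P_v$. The chain gives $\mu(v')\ge\mu(v)+\mu(\rho(v))$. Applying this twice gives

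$$\mu(s,2j+2)\ge2\mu(\rho(s,2j)),$$

and so $\mu(s,2j+2)\ge2^{jM+s+1}$ by induction on $jM+s$.

A run of index $n\ge7$ passes through some $P_{(s,2j+2)}$ with $j=\lfloor(n-7)/6\rfloor$. If its tree has length $\ell$, then

$$n\le6j+12\le\frac6M\log\ell+12\le\frac7m\log\ell+12 .$$

The grammars that Corollary 13 gives for the $\mathcal S_n$ therefore lie in $\mathcal G_k(\mathcal{FL},g)$. So does the grammar for $\mathcal S_3$ with accepting set $\mathit{All}$, which generates the union of their bracketed languages. Since terms are determined by their strings, Property 6 applies to both kinds of example. ■

### 4.2 A doubly logarithmic bound for bracketed strings

**Theorem 15** *Let $|\Sigma|\ge s_0$, and let $g$ be a bound with $g(\ell)\ge\frac{21}m\log\log\ell+d+3$ for all $\ell$. Then $\mathcal G_k(\mathcal{BL},g)$ has a limit point for bracketed strings and is not learnable from them.*

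The states carried by a term will represent a binary counter. A term can be rejected only if the counter runs down to zero along every branch.

**Construction.** Take letters $c,u,a$ of sorts $x$, $x\backslash x$ and $x\backslash((x/x)/x)$. The terms are $c$, $(t\,u)$ and $[t_0,t_1,t_2]=(((t_0\,a)\,t_1)\,t_2)$. Put $M=\lceil m/7\rceil$.

- A *digit* is $c$ followed by $n\ge0$ applications of $u$. Its value is $n\bmod M$.
- A *numeral* is obtained from a digit of value $s$ by $j\ge0$ applications of $t\mapsto[t,c,c]$. Its value is $jM+s$.
- A term is *proper* if it is $c$, or if it is $[\nu,t_1,t_2]$ with $\nu$ a numeral and $t_1,t_2$ proper.

An absolute number of chains gives us $\mathit{All}$, a set $\mathit{Imp}$ for the improper terms, and a set $\mathit{Br}$ for the terms of the form $[t_0,t_1,t_2]$.

For $0\le s<M$, take a chain on $u$ with the single step $\backslash D_{(s-1)\bmod M}$. Here $D_s$ consists of the last state of the $s$-th chain, together with $c$ when $s=0$. Then $D_s$ is carried by exactly the digits of value $s$.

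The remaining chains are infinite chains on $a$ with steps of the form

$$\backslash Y,\ /X_0,\ /X'_0,\ /\{a\},\ /X_1,\ /X'_1,\ /\{a\},\ \dots$$

After the first state, their sorts repeat the pattern $(x/x)/x,\ x/x,\ x$. Call the state of index $3j+3$ *stage $j$*. It is carried by exactly the terms

$$[\cdots[[t,t_0,t'_0],t_1,t'_1]\cdots,t_j,t'_j]$$

in which $t$ carries $Y$, each $t_n$ carries $X_n$, and each $t'_n$ carries $X'_n$.

We take five such chains for each $s<M$. The table gives their slots and names their stage $j$, where $i=jM+s$.

| Stage $j$ | $Y$ | $X_j$ | $X'_j$ |
|---|---|---|---|
| $A_i$ | $D_s$ | $\mathit{All}$ | $\mathit{All}$ |
| $C^1_i$ | $\mathit{Br}\cup\bigcup_{s'>s}D_{s'}$ | $E_i$ | $\mathit{All}$ |
| $C^2_i$ | $\mathit{Br}\cup\bigcup_{s'>s}D_{s'}$ | $\mathit{All}$ | $E_i$ |
| $Z^1_i$ | $D_s$ | $E_{>i}$ | $\mathit{All}$ |
| $Z^2_i$ | $D_s$ | $\mathit{All}$ | $E_{>i}$ |

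Here

$$E_i=\{c,C_i^1,C_i^2,Z_i^1,Z_i^2\}\cup\{A_v:v<i\},\qquad E_{>i}=\bigcup_{i'>i}E_{i'} .$$

The accepting set of this scheme $\mathcal S$ is $\mathit{Imp}\cup\bigcup_iE_i$. There are $6M+O(1)\le6m/7+O(1)$ chains, so Corollary 13 applies as before.

**Proof that the scheme counts:** Fix $n\ge1$, put $N=nM$, and work in $\mathcal S_{3n}$. The states named in the table survive exactly for $i<N$.

Consider a proper term $t=[\nu,t_1,t_2]$, where $\nu$ has value $v=j'M+s'$. The term $c$ carries every $X_j$ and every $X'_j$. For $t$ to carry a stage $j$ we need $j\le j'$. The subterm tested against $Y$ is the digit of $\nu$ if $j=j'$, and a term carrying $\mathit{Br}$ if $j<j'$. So for $i<N$ and $\varepsilon\in\{1,2\}$:

- $t$ carries $A_i$ iff $i=v$;
- $t$ carries $C_i^\varepsilon$ iff $i<v$ and $t_\varepsilon$ carries $E_i$;
- $t$ carries $Z_i^\varepsilon$ iff $i=v$ and $t_\varepsilon$ carries $E_{>i}$.

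For every $i\in\mathbb N$, let $\beta_i(t)$ be $1$ if $t$ carries $E_i$ in $\mathcal S_{3n}$, and $0$ otherwise. All bits of $c$ are $1$. Write $\delta_i=\beta_i(t_1)\vee\beta_i(t_2)$. If $v<N$, then

$$\beta_i(t)=\begin{cases}\delta_i&i<v,\\ \bigvee_{i'>v}\delta_{i'}&i=v,\\ 1&i>v.\end{cases}\tag{3}$$

If $v\ge N$, then

$$\beta_i(t)=\delta_i\quad(i<N),\qquad\beta_i(t)=0\quad(i\ge N).\tag{4}$$

A proper term is rejected iff all its bits are $0$. Put $\mathrm{val}(t)=\sum_{i<N}\beta_i(t)\,2^{N-1-i}$.

**Proof that $\mathcal S_{3n}$ rejects some term:** Let $\nu_v$ be a numeral of value $v$. Call a proper term *clean* if its bits from position $N$ on are $0$. By (4), $[\nu_N,t,t]$ is clean and has the same value as $t$. Starting from $c$, we get a clean term of value $2^N-1$.

Let $t$ be clean with positive value, and let $v$ be the position of its last bit $1$. By (3), $[\nu_v,t,t]$ has value $\mathrm{val}(t)-1$, and we can clean it again. Repeating this gives a clean term of value $0$, which is rejected.

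**Proof that rejected terms are long:** We claim that $\mathrm{val}(t)\ge\mathrm{val}(t_\varepsilon)-1$ for both $\varepsilon$. For $v\ge N$ this follows from (4).

Let $v<N$. By (3), every bit of $t$ other than bit $v$ is at least the corresponding bit of $t_\varepsilon$. If bit $v$ drops from $1$ to $0$, then all later bits of $t_\varepsilon$ are $0$, while those of $t$ are $1$. The value then drops by at most $1$, which proves the claim.

A rejected term is proper and has value $0$, whereas $c$ has value $2^N-1$. So every descent through second and third components takes at least $2^N-1$ steps to reach $c$. A proper term in which every such descent takes at least $h\ge1$ steps has length at least $2^{h+1}$. Hence a rejected term has length at least $2^{2^{nM}}$.

**End of the proof:** It follows that every term of length $\ell$ is accepted by $\mathcal S_{3n}$ for $n=\lfloor(\log\log\ell)/M\rfloor+1$. So every truncation that accepts this term has an accepting run on it of index at most

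$$\frac3M\log\log\ell+3\le\frac{21}m\log\log\ell+3 .$$

The grammars of the truncations therefore lie in $\mathcal G_k(\mathcal{BL},g)$. Their bracketed languages increase to the set of all encoded terms, and none of them equals it. This set is generated by the grammar for $\mathcal S_3$ with accepting set $\mathit{All}$, which is also in the class. Property 6 applies. ■

### 4.3 Computable bounds for strings

**Theorem 16** *Let $|\Sigma|\ge s_0$, and let $g$ be a computable unbounded bound with $g(1)\ge d+1$. Then $\mathcal G_k(\mathcal L,g)$ has a limit point for strings and is not learnable from them.*

Note that $s_0$ does not depend on $g$.

**Construction.** Let $\varphi_1,\varphi_2,\dots$ be a standard enumeration of the partial computable functions. Fix a deterministic one-tape Turing machine that behaves as follows. From the configuration $1^s0^eq_0$, with $s,e\ge1$, it computes $\varphi_e(s+e)$. If it obtains a value $y$, it runs for at least $y$ further steps and halts. Let $\Lambda$ consist of its tape symbols, its states and a separator $\#$.

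Let $\mathcal R$ be the regular set of words $w=C_0\#\cdots C_t\#$ in which $t\ge1$, the $C_i$ are configurations, $C_0\in1^+0^+q_0$, and $C_t$ is the only halting one. Write $C^+$ for the successor of $C$. On $\mathcal R$ define

$$f_1(w)=C_1\#\cdots C_t\#,\qquad f_2(w)=C_0^+\#\cdots C_{t-1}^+\# .$$

These are rational functions, and they agree exactly on the halting computations. Inequality of words is a rational relation, and rational relations are closed under union and composition [17]. Hence

$$R=\{(w,v)\in\Lambda^*\times\Lambda^*:\ w\notin\mathcal R,\ \text{or }v\ne f_1(w),\ \text{or }v\ne f_2(w)\}$$

is rational. Its complement consists of the pairs $(w,f_1(w))$ with $w\in\mathcal R$ a halting computation.

Give each $b\in\Lambda$ the sort $x/x$, give a copy $\bar b$ the sort $x\backslash x$, and give a new letter $c$ the sort $x$. Encode a pair $(w,v)$ by the string $w\,c\,\bar v^{\mathrm{rev}}$.

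Take a finite automaton for $R$ whose transitions have labels $(b,\epsilon)$ or $(\epsilon,b)$. For a transition from $p$ to $p'$, make a chain with one step. It is $/Y_{p'}$ on the letter $b$ in the first case, and $\backslash Y_{p'}$ on the letter $\bar b$ in the second. Here $Y_p$ consists of the last states of the chains for transitions leaving $p$, together with $c$ if $p$ is final.

Let $Y$ be the union of the $Y_p$ over the initial states. By induction on paths, the strings of the trees carrying $Y$ form the set $J$ of encodings of pairs in $R$. These runs have index at most $1$. The same construction for the full relation gives a set $\mathit{All}$ whose strings are all encodings of pairs.

Now choose $e$ such that

$$\varphi_e(n)=\min\{\ell:\ g(\ell)\ge n+1+d\}.$$

This function is total and computable. We add two chains.

- The first is on $q_0$. Its steps are $/\mathit{All}$, then $e$ steps $\backslash\{0\}$, then infinitely many steps $\backslash\{1\}$. All its states but the first have sort $x$. Let $P_s$ be its state of index $1+e+s$.
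- The second is on $1$. It has the single step $/\{P_0,P_*\}$, which leads to a state $P_*$ of sort $x$.

The strings of the trees carrying $P_s$ form the set $W_s$ of encodings of pairs whose first component begins with $1^s0^eq_0$. The strings for $P_*$ form $\bigcup_{s\ge1}W_s$. The numbers of letters and chains do not depend on $e$, so Corollary 13 applies for an absolute $s_0$.

**Proof:** The truncation at $1+e+n$, with accepting set $Y\cup\{P_1,\dots,P_n\}$, gives the string language

$$L_n=J\cup W_1\cup\dots\cup W_n .$$

The truncation at $1+e$, with accepting set $Y\cup\{P_*\}$, gives $\bigcup_nL_n$.

For $s\ge1$, exactly one string $y_s$ lies in $W_s$ but not in $J$. It comes from the computation that starts at $1^s0^eq_0$. Since the $W_s$ are disjoint, the $L_n$ increase strictly.

That computation has at least $\varphi_e(s+e)$ steps, so $g(|y_s|)\ge1+e+s+d$. In each of our schemes that accepts $y_s$, this string has an accepting run of index at most $1+e+s$. Every accepted string other than the $y_s$ lies in $J$ and has an accepting run of index at most $1$. By Corollary 13, all the resulting grammars lie in $\mathcal G_k(\mathcal L,g)$. Property 6 applies. ■

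## 5 Learnability Theorems

We now show that the rates of Section 4 cannot be substantially lowered. In this section $\Sigma$ is any nonempty finite alphabet.

### 5.1 Short witnesses for an increase of arity

The next property is the deduction table argument of [7], stated in terms of automata.

**Property 17** *For a $k$-valued grammar $G$, one can compute a nondeterministic tree automaton with at most $m(r+1)$ states that accepts $\mathcal{FL}^{\le r}(G)$. Its state at a node records the index of that node. In particular, for fixed $k$, $\Sigma$ and $r$ there are finitely many such languages.*

**Proof:** A state is a lexical entry together with a number $i\le r$ such that the type of the entry has at least $i$ arguments. It stands for the type that remains after $i$ applications. The transitions are the instances of the GAB rules among these types. The final states are those that stand for $S$. ■

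Let $B(N)$ be the least number $\ge N$ with the following property. Take any two automata on FA structures over $\Sigma$, each with at most $N$ states. If some string comes from a structure accepted by the first and from none accepted by the second, then some such string has length at most $B(N)$. There are finitely many such pairs of automata, so $B$ is well defined. It is nondecreasing.

**Lemma 18** *Let $G$ be $k$-valued and put $N=m(r+2)$. If $\mathbb L^{\le r+1}(G)\ne\mathbb L^{\le r}(G)$, then the difference contains an example of length at most $D_{\mathbb L}(r)$, where*

$$D_{\mathcal{FL}}(r)=N2^N,\qquad D_{\mathcal{BL}}(r)=2^{N2^N},\qquad D_{\mathcal L}(r)=B(N).$$

**Proof:** In an automaton with $n$ states, a state that is reached by some tree is reached by a tree of length at most $2^n$. To see this, remove repeated states along the branches of a run.

For $\mathcal{FL}$, take an accepting run of the automaton for $\mathcal{FL}^{\le r+1}(G)$ that has a node of index $r+1$. Remove repeated states on the path from the root to this node. Then replace the subtree at this node, and the at most $N-1$ subtrees beside the path, by shortest trees reaching the same states. The result is accepted, has FA-arity $r+1$, and has length at most $N2^N$.

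For $\mathcal{BL}$, erase the labels FApp and BApp in the automata for $r+1$ and for $r$. Take the product of the first with the determinized complement of the second. It accepts the difference and has at most $N2^N$ states.

For $\mathcal L$, the claim follows from the definition of $B$. ■

### 5.2 Below the thresholds there are finitely many languages

Put $g_*(\ell)=\min\{n\ge1:\ell\le B(n^2)\}$. This is an unbounded bound that depends only on $\Sigma$.

**Theorem 19** *Let $0\le\gamma<1/m$, let $c$ be any constant, and let $g$ be a bound.*

*(a) If $g(\ell)\le\gamma\log\ell+c$ for all $\ell$, then $\mathcal G_k(\mathcal{FL},g)$ has finitely many FA languages. It is learnable from strings and from bracketed strings.*

*(b) If $g(\ell)\le\gamma\log\log\ell+c$ for all $\ell$, then $\mathcal G_k(\mathcal{BL},g)$ has finitely many bracketed languages. It is learnable from strings and from bracketed strings.*

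*(c) If $g(\ell)\le g_*(\ell)+c$ for all $\ell$, then $\mathcal G_k(\mathcal L,g)$ has finitely many string languages. It is learnable from strings.*

**Proof:** Let $\mathbb L$ be $\mathcal{FL}$, $\mathcal{BL}$ or $\mathcal L$ according to the case, and put $N=m(r+2)$. In (a) and (b),

$$g(D_{\mathbb L}(r))\le\gamma(N+\log N)+c .$$

In (c), $g(D_{\mathbb L}(r))\le\lceil\sqrt N\rceil+c$. Since $\gamma m<1$, in each case there is $r_0$ such that $g(D_{\mathbb L}(r))\le r$ for all $r\ge r_0$.

Let $G\in\mathcal G_k(\mathbb L,g)$ and $r\ge r_0$. Every example of $G$ of length at most $D_{\mathbb L}(r)$ lies in $\mathbb L^{\le r}(G)$. By Lemma 18, $\mathbb L^{\le r+1}(G)=\mathbb L^{\le r}(G)$. Hence $\mathbb L(G)=\mathbb L^{\le r_0}(G)$, where $r_0$ does not depend on $G$.

Property 17 gives finiteness, which is preserved when labels or brackets are erased. Property 7 gives learnability. ■

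**Corollary 20** *Let $|\Sigma|\ge s_0$, and let $g$ be a computable bound with $g(1)\ge d+1$. The following are equivalent:*

1. *$g$ is bounded;*
2. *$\mathcal G_k(\mathcal L,g)$ has finitely many string languages;*
3. *$\mathcal G_k(\mathcal L,g)$ is learnable from strings.*

*The equivalence fails without the assumption that $g$ is computable.*

**Proof:** Theorem 19(c) shows that 1 implies 2. Property 7 shows that 2 implies 3, and Theorem 16 shows that 3 implies 1. The bound $g_*+d+1$ satisfies 2 and 3 but not 1. ■

### 5.3 Learning from strings with one bit

Give an FA structure of length $\ell$ and FA-arity $n$ the *flag* $1$ if $\ell\le2^{n^2}$, and the flag $0$ otherwise. This rule does not depend on the grammar, on $k$ or on $\Sigma$. The *flagged language* of $G$ is the set of pairs (string of $F$, flag of $F$) for all $F\in\mathcal{FL}(G)$. An ambiguous string may occur with both flags.

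**Theorem 21** *For every $k$ and $\Sigma$, the class of all $k$-valued NL grammars without product is learnable from flagged strings. In particular, the learner identifies the string language.*

**Proof:** Choose $n_1\ge1$ such that $m(n+1)2^{m(n+1)}\le2^{n^2}$ for all $n\ge n_1$. The learner keeps a number $r$: the maximum of $n_1$ and the lengths of the strings seen so far with flag $1$.

Let the target grammar have FA-arity $n$. Its strings with flag $1$ have length at most $2^{n^2}$, so $r$ stabilizes. If $n\ge n_1$, Lemma 18 gives a structure of FA-arity $n$ whose flag is $1$, and this structure has more than $n$ words. In all cases, therefore, the final value of $r$ is at least $n$.

Whether a grammar has FA-arity at most $r$ is decidable, by Property 17 and the decidability of equivalence of tree automata. So the $k$-valued grammars with this property can be enumerated uniformly in $r$. They have finitely many flagged languages. At each step, apply the learner of Property 7 for the current $r$ to all the examples seen. Once $r$ is stable, this converges to a correct grammar. ■

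## 6 Conclusion

**The reach of the finiteness theorem.** The constant bound of [7] can be replaced by a growing bound, but below our thresholds this is only because the arity needed is forced back to a constant. At a constant factor above the logarithmic and doubly logarithmic thresholds, and for computable unbounded growth in the case of strings, even rigid grammars have limit points.

**Summary.** In the table, $\gamma<1/m$ and $c$ is any constant. The last column assumes $|\Sigma|\ge s_0$.

| The bound applies to | Examples | Finite and learnable if | Limit point if |
|---|---|---|---|
| every FA structure | strings or bracketed strings | $g\le\gamma\log\ell+c$ | $g\ge\frac7m\log\ell+d+12$ |
| one structure per bracketed string | bracketed strings | $g\le\gamma\log\log\ell+c$ | $g\ge\frac{21}m\log\log\ell+d+3$ |
| one structure per string | strings | $g\le g_*+c$ | $g\ge d+1$ is computable and unbounded |

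**Open questions.** We have not determined the exact leading constants, which lie between 1 and 7 in the first row and between 1 and 21 in the second. We have also not tried to minimize $s_0$, so the thresholds over very small alphabets remain open.
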